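\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\mm}{\textnormal{min-margin}}
\newcommand{\mg}{\textnormal{margin}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Rates for Minimum-Margin Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze \emph{min-margin} sampling, which labels the candidates nearest to the decision boundary of any one of $K$ bootstrapped models. Its existing guarantee is two-dimensional, requires every possible bootstrapped model, and does not bound test error. For separable data uniform on the sphere in any dimension $d\ge3$, we prove that a constant number of bootstrapped SVMs gives test error $O(d^2/(mB)+d/N)$ at any fixed confidence level, with $m$ initial examples per class, batch size $B$ and $N$ candidates. No one-shot method has a better rate, and margin sampling stays at $\Omega(1/m)$ on large candidate sets. In the original two-dimensional setting, we reduce the required batch size from $3m^2\log m$ to $200m$, which is the optimal order.
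\end{abstract}

\section{Introduction}

Labels are often bought in a single batch. The learner starts with a small labeled sample, chooses $B$ examples from a large unlabeled pool, and retrains once. A standard choice is \emph{margin sampling} \cite{lewis,scheffer}, which takes the $B$ candidates nearest to the current decision boundary. On a large pool these candidates lie almost on one hyperplane, and their labels become redundant.

Jiang and Gupta \cite{jg} proposed \emph{min-margin} as a remedy: train $K$ models on bootstrap samples and score each candidate by its smallest margin. They proved that on a half-circle, with $m\ge100$ initial examples per class, $B\ge3m^2\log m$ and at least $12Bm$ candidates, min-margin gets closer to the true boundary than margin sampling, in expected squared angle. That theorem assumes that all $m^2$ possible bootstrapped models are used, although the recommended setting is $K=25$. It gives no rate and does not address the retrained classifier. We know of no later improvement.

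Other analyses concern one model at a time or different selection rules. Balcan, Broder and Zhang \cite{bbz} and Balcan and Long \cite{bl} obtain exponential label savings over many rounds by sampling from a band whose width is matched to the current error. Citovsky et al.\ \cite{citovsky} add a diversity step inside such bands, and Gentile et al.\ \cite{gentile} diversify batches by a greedy design. For two-stage margin sampling, Mussmann and Liang \cite{mussmann} mix in random examples to keep the data covariance non-singular, which addresses the same degeneracy that we study. \c{T}ifrea et al.\ \cite{tifrea} show that margin sampling can lose to random sampling when there are far fewer labels than dimensions, and Cui and Lu \cite{cui} give high-dimensional asymptotics for pool-based active learning.

We show that min-margin, with no band width to tune, attains the best rate available to any one-shot method in every dimension $d\ge3$. In high dimension, two models already suffice. The main work is to prove that SVMs trained on heavily overlapping bootstrap samples err in well-separated directions, with constants that do not depend on $d$.

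Our presentation has three parts:
\begin{itemize}
\item Section~\ref{sec:alg} recalls the algorithm and explains the geometry behind the analysis.
\item Section~\ref{sec:theory} states upper and lower bounds on test error for $d\ge3$, and then a sharp form of the two-dimensional theorem of \cite{jg}.
\item The Appendix contains the proofs.
\end{itemize}

\section{Min-Margin Active Sampling}\label{sec:alg}

We fix the setting, define the selection rules, and describe what a second model adds.

\subsection{Preliminaries}

Except in Theorem~\ref{thm:plane}, examples are uniform on the unit sphere of $\R^d$, $d\ge3$, and have labels $y=\sign(w^*\cdot x)$ for a unit vector $w^*$. The initial sample $\T_0$ consists of $m$ independent examples from each class. The candidate set $\Z$ consists of $N$ further independent unlabeled examples, and $1\le B\le N$.

We write $\err(f)$ for the test error of a classifier $f$. We identify a unit vector $w$ with the classifier $\sign(w\cdot x)$, so $\err(w)=\angle(w,w^*)/\pi$. A vector $w$ is \emph{consistent} with a labeled set if $y\,w\cdot x\ge0$ throughout that set. The \emph{SVM} of the set is the unit vector maximizing $\min y\,w\cdot x$. As in the analysis of \cite{jg}, margins are geometric: the margin of a candidate $z$ is $|w\cdot z|$.

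The letters $c,C$ denote positive universal constants whose values may change between occurrences. Subscripted constants are fixed, and logarithms are natural.

\subsection{The Algorithm}

\begin{definition}[Min-margin (\emph{Jiang and Gupta} \cite{jg})]
For $k=1,\dots,K$, independently draw $m$ examples with replacement from each class of $\T_0$, and let $w_k$ be their SVM. Select the $B$ candidates with the lowest score $\min_{k\le K}|w_k\cdot z|$.
\end{definition}

This is Algorithm~1 of \cite{jg} with its default bootstrap fraction $\beta=1$. Margin sampling uses the score $|w_0\cdot z|$, where $w_0$ is the SVM of $\T_0$. Random sampling selects $B$ candidates uniformly.

\subsection{Geometric Intuition}

Suppose that the pool is so large that the selected points lie on the hyperplane $w_1^\perp$. Their labels depend only on the direction of the projection of $w^*$ onto that hyperplane. They therefore reveal the bearing from $w_1$ to $w^*$, but nothing about the distance. This is why margin sampling stalls.

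Points on $w_2^\perp$ give a second bearing. Two bearings locate $w^*$ unless $w_1,w_2,w^*$ lie on a common great circle. A bearing can be learned to accuracy about $d/B$, and the models are about $d/m$ away from $w^*$, which suggests an error of $d^2/(mB)$. When $d=2$ there is only one great circle, so that case needs a different argument.

\section{Theoretical Analysis}\label{sec:theory}

Our main result confirms this rate. It applies to any consistent final classifier, including the retrained SVM, and to every candidate set size.

\begin{theorem}\label{thm:upper}
There are universal constants $c,C>0$ for which the following holds. Suppose that
\[
d\ge3,\qquad m\ge Cd,\qquad 2\le K\le m,
\]
and set
\[
\varepsilon:=\frac{Kd^2}{mB}+\frac dN .
\]
Let $\hat w$ be any unit vector consistent with $\T_0$ and the labeled min-margin batch. Then
\[
\E[\err(\hat w)]\le C\varepsilon+\frac{Ce^{-c(d+K)}}{m},
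\]
and for every $\lambda\ge1$,
\[
\Prob\big(\err(\hat w)>C\lambda\varepsilon\big)\le Ce^{-cd}\big(\lambda^{-1}+e^{-cK}\big).
\]
\end{theorem}

The next result bounds the competing methods from below. It allows an arbitrary final learner, so the limitation lies in the selected labels.

\begin{theorem}\label{thm:lower}
Suppose that $d\ge3$, $m\ge Cd$ and $d\le B\le N$, and draw $w^*$ uniformly from the sphere. Let $f$ be any classifier computed, possibly at random, from $\T_0$, $\Z$ and the labeled batch.
\begin{enumerate}
\item[(a)] For every rule that selects the batch from $\T_0$ and $\Z$, with probability at least $1-2^{1-d}$,
\[
\err(f)\ge c\left(\frac{d^2}{mB}+\frac{d}{m+N}\right).
\]
\item[(b)] For random sampling, $\err(f)\ge cd/(m+B)$ with probability at least $1-2^{1-d}$.
\item[(c)] For margin sampling with $N\ge mB$,
\[
\E[\err(f)]\ge c\min\left\{\frac1m,\ \frac{N}{mB}\cdot\frac{d^2}{mB}\right\}.
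\]
\end{enumerate}
\end{theorem}

For $N\ge m$, part (a) shows that the rate of Theorem~\ref{thm:upper} is optimal in $d,m,B$ and $N$ simultaneously at any fixed confidence $1-\delta$. It suffices to take $K=O(\log(2/\delta))$, or $K=2$ if $d\ge C\log(2/\delta)$. The term $e^{-c(d+K)}$ accounts for degenerate ensembles. For instance, all $K$ models may equal $w_0$, and min-margin is then margin sampling.

Now retrain the SVM after each method, and let $\mathcal E_{\mm}$, $\mathcal E_{\mg}$ and $\mathcal E_{\textnormal{random}}$ be the expected test errors. By rotational symmetry they do not depend on $w^*$. Dividing the bounds above gives a direct comparison.

\begin{corollary}\label{cor}
Assume the size conditions of both theorems and $N\ge mB$. If $d+K\ge C\log B$, then
\[
\frac{\mathcal E_{\mm}}{\mathcal E_{\mg}}\le CK\left(\frac{d^2}{B}+\frac{mB}{N}\right),
\qquad
\frac{\mathcal E_{\mm}}{\mathcal E_{\textnormal{random}}}\le CK\left(\frac dB+\frac dm\right).
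\]
If $N\ge mB^2$, then with no condition on $d+K$,
\[
\frac{\mathcal E_{\mm}}{\mathcal E_{\mg}}\le C\left(\frac{Kd^2}{B}+e^{-c(d+K)}\right).
\]
\end{corollary}

Thus on large pools, a constant number of models and a batch of size $O(d^2)$ beat margin sampling by any prescribed factor. Neither quantity grows with $m$.

Finally, we return to the exact setting and criterion of \cite{jg}. Part (a) below implies their theorem, since $3m^2\log m\ge200m$. Part (b) shows that both the rate and the batch size have the right order. Part (c) removes the assumption that all models are used.

\begin{theorem}\label{thm:plane}
Let the examples be $(\cos\theta,\sin\theta)$, with $\theta$ uniform on $[-\pi/2,\pi/2]$ and label $\sign\theta$. For a batch $S$, let $\Theta^*(S)$ be the smallest value of $\theta^2$ in $S$. Suppose that $m\ge100$ and $N\ge12Bm$. Then $\E[\Theta^*(S_{\mg})]\ge0.89/m^2$, and the following hold.
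\begin{enumerate}
\item[(a)] If min-margin uses all possible bootstrapped models and $B\ge200m$, then
\[
\E[\Theta^*(S_{\mm})]\le\left(\frac{125}{\min\{B,2m^2\}}\right)^2<\frac12\,\E[\Theta^*(S_{\mg})].
\]
\item[(b)] If min-margin uses all possible bootstrapped models, then for every $B$,
\[
\liminf_{N\to\infty}\E[\Theta^*(S_{\mm})]\ge\frac{\pi^2}{192\min\{B,m^2\}^2}.
\]
For $B\le m/5$ and large $N$, we have $\E[\Theta^*(S_{\mm})]>\E[\Theta^*(S_{\mg})]$.
\item[(c)] If min-margin uses $K$ independent bootstrap samples, $2\le K\le e^m$ and $B\ge K\log K$, then
\[
\E[\Theta^*(S_{\mm})]\le\frac{C}{(m\log K)^2}.
\]
\end{enumerate}
\end{theorem}

The set of possible models is the same for every bootstrap fraction $\beta\ge1/m$, so (a) and (b) cover all the fractions allowed in \cite{jg}.

\section{Conclusion and Discussion}

We have shown that the variation among a few bootstrapped SVMs is enough to make one batch rate-optimal in every dimension above two. Our upper bound for min-margin improves as the pool grows, while our lower bound for margin sampling rises to order $1/m$. The results concern noiseless, uniformly distributed data, and for $d\ge3$ the constants are not sharp enough to certify a particular value such as $K=25$. The proof uses only two of the $K$ boundaries, which costs the factor $K$ in $\varepsilon$. As a result, the bound in expectation is optimal up to a constant when $d\ge C\log B$, but only up to a factor $O(\log B)$ in smaller dimensions, taking $K$ of order $\log B$ when $m$ permits. We leave this factor and the case of noisy labels open.

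\clearpage
\appendix
\noindent{\Large\bf Appendix}

\section{Proof of Theorem~\ref{thm:upper}}

The proof has three steps. (1) We show that each bootstrapped model is at distance of order $d/m$ from $w^*$ (Lemmas~\ref{lem:net}--\ref{lem:count}). (2) We show that some two models err in well-separated directions (Lemmas~\ref{lem:two}--\ref{lem:tail}). One argument gains from large $d$, another gains from large $K$, and we interpolate between them. (3) We show that the candidates selected near two such boundaries locate $w^*$ (Lemma~\ref{lem:tri}).

\paragraph{Notation.} The signed examples $a_i=y_ix_i$, $i\in[2m]$, are i.i.d.\ uniform on the hemisphere $\{a:a\cdot w^*>0\}$. Signed candidates have the same law. Such a point can be written as
\begin{equation}\label{eq:gauss}
X/\|X\|,\qquad X=hw^*+\xi,
\end{equation}
where $h$ is the absolute value of a standard Gaussian and $\xi$ is an independent standard Gaussian vector in $(w^*)^\perp$.

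For nonempty $I\subseteq[2m]$, let $w(I)$ be the SVM of the examples in $I$. Let $A(I)$ be its support set, that is, the set of $i\in I$ minimizing $a_i\cdot w(I)$. The vector $w(I)$ is the direction of the minimum-norm point of $\operatorname{conv}\{a_i:i\in I\}$, and this point lies in $\operatorname{conv}\{a_i:i\in A(I)\}$. Hence $w(I)\cdot w^*>0$, and we have the familiar stability property (see, e.g., \cite{bousquet})
\begin{equation}\label{eq:stable}
A(I)\subseteq I'\subseteq I\quad\Longrightarrow\quad w(I')=w(I).
\end{equation}
Define $v(I)\perp w^*$ by $w(I)\propto w^*+v(I)$, and put
\[
V(I)=\{v\perp w^*:a_i\cdot(w^*+v)\ge0\text{ for all }i\in I\},\qquad R(I)=\sup_{v\in V(I)}\|v\|.
\]
The set $V(I)$ is convex and contains $0$ and $v(I)$. If a unit vector $\kappa w^*+v$ with $\kappa\le0$ and $v\perp w^*$ is consistent with $I$, then $v\ne0$ and $V(I)$ contains the ray through $v$. So when $R(I)<\infty$, every consistent unit vector is a positive multiple of $w^*+v$ for some $v\in V(I)$, and its error is at most $\|v\|\le R(I)$.

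Let $I_k$ be the set of indices in the $k$th bootstrap sample. These sets are independent of the $a_i$. Abbreviate $A_k=A(I_k)$, $v_k=v(I_k)$ and $R_k=R(I_k)$.

\paragraph{Standard facts.} We use the following.
\begin{enumerate}
\item[(F1)] Let $z$ be uniform on the unit sphere of $\R^n$ and let $\nu$ be a unit vector. For $n\ge2$, $\Prob(\sin\angle(z,\nu)\le s)\le s^{n-1}$. For $n\ge3$, the density of $\nu\cdot z$ is at most $\sqrt n/2$, and $\Prob(|\nu\cdot z|\le x/\sqrt n)\ge cx$ for $0\le x\le1$. Also for $n\ge3$, the projection of $z$ onto a fixed plane has uniform direction and an independent length $\varrho$ with $\Prob(\varrho\le x)\le nx^2$. These follow from the beta laws of squared projections.
\item[(F2)] Any $q\ge d$ hyperplanes through the origin of $\R^d$ form at most $2\sum_{i<d}\binom{q-1}{i}\le(11q/d)^{d-1}$ open cells \cite{cover}.
\item[(F3)] A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. A binomial or Poisson variable with mean at most $q/2$ exceeds $q$ with probability at most $e^{-q/6}$.
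\end{enumerate}

The first lemma applies a constant-accuracy VC bound inside a small region, a device from margin-based active learning \cite{bbz,bl}.

\begin{lemma}\label{lem:net}
Let $X_1,\dots,X_n$ be i.i.d.\ in $\R^d$, and let $\Prob(X_1\in Q)\ge p>0$. Suppose that $\Prob(w\cdot X_1<0\mid X_1\in Q)\ge\eta>0$ for all $w$ in a set $W$. Then, except with probability $\exp(C_\eta d-c_\eta np)$, every $w\in W$ has $w\cdot X_i<0$ for some $X_i\in Q$. The constants depend only on $\eta$.
\end{lemma}

\begin{proof}
Open halfspaces through the origin have VC dimension $d$. By \cite{behw}, a sample of $q\ge\max\{d,8/\eta\}$ i.i.d.\ points meets every such halfspace of probability at least $\eta$, except with probability $2(2eq/d)^d2^{-\eta q/2}$. The failure probability is therefore at most $\exp(C_\eta d-c_\eta q)$ for all $q\ge0$. Apply this to the points falling in $Q$, conditionally on their number. By (F3), that number is at least $np/2$ except with probability $e^{-np/8}$.
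\end{proof}

The second claim of the next lemma is a bootstrap version of the passive bound of \cite{bl}.

\begin{lemma}\label{lem:radius}
For $j\ne k$, we have $\Prob(|I_k\setminus I_j|<m/4)\le e^{-cm}$. There is a constant $C_1\ge1$ such that $\Prob(R_k\ge r)\le e^{-cmr}$ whenever $C_1d/m\le r\le1$.
\end{lemma}

\begin{proof}
Let $q=(1-1/m)^m\in[1/4,1/e]$. The mean of $|I_k\setminus I_j|$ is $2mq(1-q)\ge3m/8$. Changing one of the $4m$ draws changes this size by at most one, so the bounded differences inequality gives the first claim.

For the second, condition on $I_k$ with $|I_k|\ge m/4$. Use \eqref{eq:gauss} and take $Q=\{h\le r\}$, which has probability at least $cr$. If $v\perp w^*$ and $\|v\|=r$, then
\[
\Prob(h+v\cdot\xi<0\mid Q)\ge\Prob(v\cdot\xi<-r)\ge c.
\]
By Lemma~\ref{lem:net}, except with probability $\exp(Cd-cmr)$ the set $V(I_k)$ has no point of norm $r$. As it is closed, convex and contains $0$, this gives $R_k<r$. Add $e^{-cm}$ and take $C_1$ large.
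\end{proof}

From now on we assume $m\ge\max\{C_1d,16\}$. The following counting argument goes back to \cite{kmt,long}.

\begin{lemma}\label{lem:count}
Let $w^*$ be uniform and independent of $\omega$. Suppose that for each $\omega$, the classifier $f(\omega,w^*)$ takes at most $M^{d-1}$ values outside a null set of $w^*$. Then $\Prob(\err(f)\le r)\le(2\pi Mr)^{d-1}$. Consequently, for every fixed $w^*$ and nonempty $I\subseteq[2m]$,
\[
\Prob\big(\angle(w(I),w^*)\le r\big)\le(44mr/d)^{d-1}.
\]
\end{lemma}

\begin{proof}
Two targets for which the same classifier has error at most $r$ are within angle $2\pi r$ of each other. By (F1), the set of such targets has measure at most $(2\pi r)^{d-1}$. A union bound gives the first claim.

The law of $\angle(w(I),w^*)$ does not depend on $w^*$, so for the second claim we may take $w^*$ uniform. Generate $a_i=\sign(w^*\cdot x_i')x_i'$ from i.i.d.\ uniform points $x_i'$ independent of $w^*$. By (F2), the first claim applies with $\omega=(x_i')_i$ and $M=22m/d$.
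\end{proof}

Set $r_0=d/(88m)$. Since $\|v_k\|\ge\angle(w_k,w^*)$, we get $\Prob(\|v_k\|\le r_0)\le2^{1-d}$. The lemma also shows that $v(I)\neq0$ almost surely. By symmetry, its direction is uniform on the unit sphere of $(w^*)^\perp$. Define
\[
u_k=v_k/\|v_k\|,\qquad s_{jk}=\sin\angle(u_j,u_k).
\]

We now turn to step (2). If $u_2$ were nearly parallel to $u_1$, the examples seen only by the second model would make it more accurate than Lemma~\ref{lem:count} allows.

\begin{lemma}\label{lem:two}
There is a universal $s_0\in(0,1)$ such that $\Prob(s_{12}\le s_0)\le Ce^{-cd}$.
\end{lemma}

\begin{proof}
Condition on $I_1$, $I_2$ and $(a_i)_{i\in I_1}$, which fixes $u_1$. At a cost of $e^{-cm}$, assume that $F=I_2\setminus I_1$ has at least $m/4$ elements. The examples in $F$ still have independent representations $(h_i,\xi_i)$ as in \eqref{eq:gauss}. For $u\in\{u_1,-u_1\}$, let
\[
F_u=\{i\in F:h_i\le r_0/2,\ \xi_i\cdot u\le-1\}.
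\]
Its size is binomial with mean at least $cmr_0$. By (F3), $|F_u|\ge cd$ except with probability $e^{-cd}$.

Let $\zeta_u$ be the average over $i\in F_u$ of the component of $\xi_i$ orthogonal to $u$. These components are independent of $F_u$, so given $F_u$, the variable $|F_u|\,\|\zeta_u\|^2$ is chi-squared with $d-2$ degrees of freedom. It exceeds $4d$ with probability at most $e^{-d/2}$. Thus, except with probability $Ce^{-cd}$, both sets $F_u$ are nonempty and both vectors $\zeta_u$ have norm at most a universal constant $C_2$.

Choose $s_0>0$ with $\sqrt{1-s_0^2}-C_2s_0\ge1/2$. Suppose that $s_{12}\le s_0$, and take the $u$ with $u\cdot u_2\ge0$. Averaging the constraints $h_i+v_2\cdot\xi_i\ge0$ over $F_u$ gives
\[
0\le\frac{r_0}2-\|v_2\|\left(\sqrt{1-s_0^2}-C_2s_0\right)\le\frac{r_0-\|v_2\|}{2}.
\]
So $\|v_2\|\le r_0$, an event of unconditional probability at most $2^{1-d}$.
\end{proof}

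The next lemma uses the fact that all support vectors of a model have the same margin.

\begin{lemma}\label{lem:many}
Let $2\le L\le K$, $r>0$ and $0<s\le1$. The probability that $R_k\le r$ and $s_{jk}\le s$ for all $j,k\le L$ is at most
\[
CL^2s^2\big(1+(mr\sqrt d)^4\big)+Ce^{-cL}.
\]
\end{lemma}

\begin{proof}
Call this event $G$. Let $J_k$ consist of the four smallest indices in $A_k$, or all of $A_k$ if it has fewer than four. Given $\T_0$ and the earlier bootstrap samples, a new bootstrap sample avoids any specified set of at most eight indices with probability at least $(1-8/m)^{2m}\ge c$. By waiting for two such successes we find, except with probability $Ce^{-cL}$, indices $1<k<l\le L$ with
\[
I_k\cap J_1=\emptyset,\qquad I_l\cap(J_1\cup J_k)=\emptyset.
\]
Depending on whether $\max\{|A_1|,|A_k|\}\ge4$, one of the following then holds:
\begin{enumerate}
\item[(i)] $|A_j\setminus I_k|\ge4$ for some $j\ne k$ in $[L]$;
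\item[(ii)] $A_1\cap(I_k\cup I_l)=\emptyset$ and $A_k\cap I_l=\emptyset$ for some $1<k<l\le L$.
\end{enumerate}
We bound the probability of each case jointly with $G$ for a deterministic pair of indices. A union bound over pairs then finishes the proof.

\emph{Case (i).} Condition only on the index sets and $(a_i)_{i\in I_k}$. This fixes $u_k$ and leaves the other examples i.i.d. Let $\gamma>0$ be the common value of $a_i\cdot(w^*+v_j)$ for $i\in A_j$. Since $\|a_i\|=1$, we have $v_j+\gamma u_j\in V(I_j)$. Hence $\gamma\le r$ on $G$. Also on $G$, the vector $v_j$ is within $rs$ of $\kappa u_k$ for some $|\kappa|\le r$. Round $\kappa,\gamma$ toward zero to multiples $\kappa',\gamma'$ of $rs$. Every $i\in A_j$ then satisfies
\[
|a_i\cdot(w^*+\kappa'u_k)-\gamma'|\le3rs.
\]
There are at most $6/s^2$ possible pairs $(\kappa',\gamma')$. Fix one. The law of $a_i$ is at most twice the uniform measure and $\|w^*+\kappa'u_k\|\ge1$. So by (F1), each $i\notin I_k$ satisfies the inequality with probability at most $6rs\sqrt d$. Four such indices exist with probability at most $(12mrs\sqrt d)^4$. This case therefore contributes at most $Cs^2(mr\sqrt d)^4$.

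\emph{Case (ii).} Condition only on the index sets. The sets $I_1\setminus(I_k\cup I_l)$, $I_k\setminus I_l$ and $I_l$ are disjoint, and (ii) is impossible if one is empty. Otherwise the directions of their vectors $v(\cdot)$ are independent and uniform in dimension $d-1$. When (ii) holds, \eqref{eq:stable} shows that these directions are $u_1,u_k,u_l$. By (F1), this case contributes at most $s^{2(d-2)}\le s^2$.
\end{proof}

We summarize the quality of the ensemble by
\[
\Phi_{jk}=\max\left\{\frac dm,R_j,R_k\right\},\qquad
\Lambda=\frac md\min\left\{\frac{\Phi_{jk}}{s_{jk}}:\ s_{jk}>0,\ \Phi_{jk}\le1\right\},
\]
with $\Lambda=\infty$ if no pair qualifies.

\begin{lemma}\label{lem:tail}
There are universal $\lambda_0>1$ and $c_1>0$ such that for all $\lambda\ge\lambda_0$,
\[
\Prob(\Lambda>\lambda)\le Ce^{-c_1d}\big(\lambda^{-3/2}+e^{-c_1K}\big).
\]
\end{lemma}

\begin{proof}
Let $\lambda_0=C_1/s_0$. If $R_1,R_2\le C_1d/m$ and $s_{12}>s_0$, then $\Lambda\le\lambda_0$. Lemmas~\ref{lem:radius} and~\ref{lem:two} therefore give
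\begin{equation}\label{eq:first}
\Prob(\Lambda>\lambda)\le Ce^{-cd}.
\end{equation}
Next, take
\[
L=\min\{K,\lceil\lambda^{1/40}\rceil\},\qquad r=\min\{1,C_1Ld/m\},\qquad s=C_1L/\lambda.
\]
Since $L\le K\le m$, we have $mr\ge L$. By Lemma~\ref{lem:radius}, all of $R_1,\dots,R_L$ are at most $r$ except with probability $Ce^{-cL}$. If in addition $s_{jk}>s$ for some $j,k\le L$, then $\Lambda\le\lambda$. For $s\le1$, Lemma~\ref{lem:many} now yields
\begin{equation}\label{eq:second}
\Prob(\Lambda>\lambda)\le Cd^6L^8\lambda^{-2}+Ce^{-cL}\le Cd^6\lambda^{-9/5}+Ce^{-cK}.
\end{equation}
For $s>1$ the first inequality is trivial. Multiply \eqref{eq:first} to the power $1/6$ by \eqref{eq:second} to the power $5/6$, and absorb the factor $d^5$ into the exponential in $d$.
\end{proof}

It remains to carry out step (3).

\begin{lemma}\label{lem:tri}
There is a universal $C_3$ with the following property. Condition on $\T_0$ and the bootstrap samples, and suppose that $\Lambda<\infty$. Then for every $x\ge1$, the probability over $\Z$ that $\err(\hat w)>C_3\Lambda\varepsilon x$ is at most $e^{-dx}$.
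\end{lemma}

\begin{proof}
Relabel the models so that the pair $1,2$ attains $\Lambda$. Put
\[
\Phi=\Phi_{12},\qquad s=s_{12},\qquad t=C_3\Lambda\varepsilon x,\qquad\alpha=\frac{st}2,\qquad\rho=\min\left\{\Phi,\frac{B}{4KN}\right\}.
\]
We have $\hat w\propto w^*+\hat v$ with $\err(\hat w)\le\|\hat v\|\le\Phi$, so we may assume $t\le\Phi\le1$. By convexity, it suffices to show that no $w^*+v$ with $v\perp w^*$ and $\|v\|=t$ is consistent with the batch.

For such a $v$, we have $s\le\sin\angle(v,u_1)+\sin\angle(v,u_2)$. So $v$ is at distance at least $\alpha$ from the line $\R u_k$ for $k=1$ or $k=2$. Let $W_k$ be the set of vectors $w^*+v$ for which this holds with index $k$.

Let $\tau=B/(2KN\sqrt d)$. By (F1), the number of candidates with score at most $\tau$ is binomial with mean at most $B/2$. By (F3), all of them are selected except with probability $e^{-B/6}$.

Fix $k\in\{1,2\}$ and let $\phi=\|v_k\|\le\Phi$. Write a signed candidate as in \eqref{eq:gauss}, with $X=hw^*+gu_k+\zeta$. Here $g$ is a standard Gaussian, and $\zeta$ is an independent standard Gaussian vector in the remaining $d-2$ dimensions. Define
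\[
\Pi=\begin{cases}
\{(h,g):-\alpha/\Phi\le g\le0,\ \ 0\le h+\phi g\le\rho\}&\text{if }\rho\le\alpha,\\
\{(h,g):0\le h\le\alpha/2,\ \ |g|\le\rho/(2\Phi)\}&\text{if }\rho>\alpha,
\end{cases}
\]
and let $Q=\{X:(h,g)\in\Pi,\ \|\zeta\|\ge\sqrt d/2\}$. We check three properties of $Q$.

First, $|h+\phi g|\le\rho$ on $\Pi$. A candidate with $X\in Q$ therefore has score at most $|h+\phi g|/\|\zeta\|\le2\rho/\sqrt d\le\tau$.

Second, for every unit vector $\nu$ orthogonal to $w^*$ and $u_k$,
\begin{equation}\label{eq:zeta}
\Prob\big(\nu\cdot\zeta\le-4,\ \|\zeta\|\ge\sqrt d/2\big)\ge c.
\end{equation}
Indeed, the other $d-3$ coordinates of $\zeta$ are independent of $\nu\cdot\zeta$. Their squared norm is at least $(d-3)/2$ with probability at least $1/12$ by the Paley--Zygmund inequality (trivially if $d=3$), and $16+(d-3)/2\ge d/4$. The set $\Pi$ has area at least $\alpha\rho/(2\Phi)$ and lies in $[0,1]\times[-1,1]$, where the density of $(h,g)$ is bounded below. Hence $\Prob(X\in Q)\ge c\alpha\rho/\Phi$.

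Third, take $w^*+v\in W_k$ and write $v=\kappa u_k+v'$ with $v'\perp u_k$. Then $|\kappa|\le\Phi$, $\|v'\|\ge\alpha$, and
\[
(w^*+v)\cdot X=h+\kappa g+v'\cdot\zeta.
\]
If $\rho\le\alpha$, then $h\le2\alpha$ and $|\kappa g|\le\alpha$ on $\Pi$. If $\rho>\alpha$, then given $X\in Q$ we have $h\le\alpha/2$ and $g$ is symmetric. In both cases, $h+\kappa g\le3\alpha$ with conditional probability at least $1/2$. Given $X\in Q$, the vector $\zeta$ is independent of $(h,g)$, and \eqref{eq:zeta} gives $v'\cdot\zeta\le-4\alpha$ with probability at least $c$. Thus $\Prob((w^*+v)\cdot X<0\mid X\in Q)\ge c$.

Apply Lemma~\ref{lem:net} for $k=1$ and $k=2$. The batch rules out all of $W_1\cup W_2$ except with probability
\[
e^{-B/6}+2\exp(Cd-cN\alpha\rho/\Phi).
\]
Since $N\alpha\rho/\Phi\le N\rho\le B$, the first term can be absorbed into the second. Finally, $\Phi/s=\Lambda d/m$ and $1/s\le\Lambda$, so
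\[
\frac{\Phi}{N\rho s}\le\frac1{Ns}+\frac{4K\Phi}{Bs}\le\frac{4\Lambda\varepsilon}{d}.
\]
It follows that $N\alpha\rho/\Phi\ge C_3dx/8$. Taking $C_3$ large proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\lambda\ge1$, Lemma~\ref{lem:tri} with $x=\lambda^{1/3}$ and Lemma~\ref{lem:tail} give
\[
\Prob\big(\err(\hat w)>C_3\lambda_0\lambda\varepsilon\big)
\le\Prob(\Lambda>\lambda_0\lambda^{2/3})+e^{-d\lambda^{1/3}}
\le Ce^{-cd}(\lambda^{-1}+e^{-cK}).
\]
For the expectation, let $\lambda_1=\lambda_0e^{c_1K}$. By Lemma~\ref{lem:tail},
\[
\E[\min\{\Lambda,\lambda_1\}]\le\lambda_0+C\int_{\lambda_0}^{\lambda_1}\big(\lambda^{-3/2}+e^{-c_1K}\big)\,d\lambda\le C,
\qquad
\Prob(\Lambda>\lambda_1)\le Ce^{-c_1(d+K)}.
\]
Lemma~\ref{lem:tri} bounds the conditional expected error by $C\Lambda\varepsilon$, so the event $\Lambda\le\lambda_1$ contributes at most $C\varepsilon$. On its complement we use $\err(\hat w)\le\min\{1,R_1\}$, whose second moment is at most $Cd^2/m^2$ by Lemma~\ref{lem:radius}. By Cauchy--Schwarz, the complement contributes at most
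\[
C\,\frac dm\,e^{-c_1(d+K)/2}\le\frac{Ce^{-c(d+K)}}m.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Parts (a) and (b) count the possible label outcomes. Multiplying cell counts across batches, as we do in (a), also appears in \cite{pan}. For (c), we move the target slightly toward the initial SVM and show that the labels usually do not change.

\begin{proof}[Proof of (a) and (b)]
Generate the signed examples from points $x_i'$ as in Lemma~\ref{lem:count}. Use $a_1,\dots,a_m$ as the positive examples and $-a_{m+1},\dots,-a_{2m}$ as the negative ones. Let $\omega$ consist of the $x_i'$, the candidates and all algorithmic randomness, and fix $\omega$.

By (F2), there are at most $(22m/d)^{d-1}$ possible initial samples. Each determines a batch, which has at most $(11B/d)^{d-1}$ labelings. The output is also determined by the labels of the $2m+N$ points in $\omega$. So Lemma~\ref{lem:count} applies with
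\[
M=\min\{242mB/d^2,\ 11(2m+N)/d\}.
\]
Taking $r=1/(4\pi M)$ proves (a). Under random sampling, $\omega$ alone determines the batch. We may then take $M=11(2m+B)/d$, which proves (b).
\end{proof}

\begin{proof}[Proof of (c)]
Now let $\omega$ consist of $\T_0$, $\Z$ and the learner's randomness. It determines $w_0$ and the batch. Given $\omega$, the target is uniform on the geodesically convex set $\mathcal V=\{w:\|w\|=1,\ a_i\cdot w>0\text{ for all }i\}$, which contains $w_0$. For $w\in\mathcal V$, let $\mathcal L(w)$ be the error against target $w$ of the learner's output when $w$ labels the batch.

Write $w^*=w_0\cos\phi+u\sin\phi$ with a unit vector $u\perp w_0$. By Lemma~\ref{lem:count}, the event $G=\{r_0\le\phi\le\pi/2\}$ has probability at least $3/4$. Fix $0<t\le r_0/d=1/(88m)$, and on $G$ define
\[
w'=w_0\cos(\phi-t)+u\sin(\phi-t)\in\mathcal V.
\]
In these coordinates, surface measure is proportional to $\sin^{d-2}\phi\,d\phi\,du$. On $G$, concavity gives $\sin(\phi-t)\ge(1-1/d)\sin\phi$, and hence $\sin^{d-2}\phi\le e\sin^{d-2}(\phi-t)$. Changing variables for each $\omega$ gives
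\begin{equation}\label{eq:shift}
\E[\mathcal L(w')\mathbf 1_G]\le e\,\E[\mathcal L(w^*)].
\end{equation}

Next, condition on $\T_0$ and $w^*$ such that $G$ holds. Let $\tau=C_4B/(N\sqrt d)$. We have $\tau\sqrt d\le C_4/m\le1$ once the constant in the assumption on $m$ is large enough. By (F1), for a suitable $C_4$ the expected number of candidates in the band $|w_0\cdot z|\le\tau$ is at least $16B$. By (F3), the batch lies in this band with probability at least $3/4$.

Project a candidate $z$ onto the plane of $w_0$ and $u$, and let $\varrho$ be the length of the projection. The targets $w^*$ and $w'$ disagree on a fraction $t/\pi$ of the directions in this plane. On those directions, $|w_0\cdot z|\ge\varrho\sin(\phi-t)\ge c\varrho r_0$. By (F1), the expected number of candidates in the band on which they disagree is at most
\[
N\cdot\frac t\pi\cdot d\left(\frac{C\tau}{r_0}\right)^2\le Ct\,\frac{m^2B^2}{Nd^2}.
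\]
Choose $t=c\min\{1/m,\ Nd^2/(m^2B^2)\}$, with $c$ small enough that $t\le1/(88m)$ and this bound is at most $1/4$.

Then, with probability at least $3/8$, the event $G$ holds and both targets label the batch identically. The learner has the same output for both, so $\mathcal L(w^*)+\mathcal L(w')\ge t/\pi$. Together with \eqref{eq:shift}, this gives $(1+e)\,\E[\err(f)]\ge3t/(8\pi)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:plane}}

Let $\theta_1,\dots,\theta_m$ and $-\tilde\theta_1,\dots,-\tilde\theta_m$ be the initial angles, so the $\theta_i$ and $\tilde\theta_j$ are i.i.d.\ uniform on $[0,\pi/2]$. As observed in \cite{jg}, an SVM boundary bisects the innermost examples of the two classes. The possible bootstrapped boundaries are therefore $b_{ij}=(\theta_i-\tilde\theta_j)/2$.

A candidate at angle $\theta$ has margin $|\sin(\theta-b)|$ with respect to a boundary $b$. Both methods thus rank candidates by their distance to the nearest boundary on the circle $\R/\pi\mathbb Z$. All distances below are measured on this circle, and we write $Y=\sqrt{\Theta^*(S_{\mm})}$. The main step is (a), where we count triples consisting of a positive example, a negative example and a candidate near their bisector.

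\begin{proof}[Proof of the bound for margin sampling]
The initial boundary is $b=(\min_i\theta_i-\min_j\tilde\theta_j)/2$. As in \cite{jg}, the variance of the $\mathrm{Beta}(1,m)$ law gives
\[
\E[b^2]=\frac{\pi^2m}{8(m+1)^2(m+2)}\in\left[\frac{0.961\pi^2}{8m^2},\ \frac{\pi^2}{8m^2}\right].
\]
Let $D$ be the $B$th smallest distance from $b$ to a candidate. It is independent of $b$, and $\E[D]=\pi B/(2(N+1))\le\pi/(24m)$. Since $\Theta^*(S_{\mg})\ge(|b|-D)_+^2\ge b^2-2|b|D$ and $\E|b|\le\pi/(\sqrt8\,m)$,
\[
\E[\Theta^*(S_{\mg})]\ge\frac{\pi^2}{m^2}\left(\frac{0.961}8-\frac1{12\sqrt8}\right)\ge\frac{0.89}{m^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (a)]
We use Janson's inequality \cite[Theorem~2.18]{jlr}. Suppose that the elements of a finite set are occupied independently, and fix a family of subsets. Let $\mu$ be the expected number of fully occupied members of the family. Let $\bar\Delta$ be the expected number of ordered pairs of fully occupied members that intersect, including equal pairs. Then the probability that no member is fully occupied is at most $\exp(-\mu^2/\bar\Delta)$.

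Put
\[
B'=\min\{B,2m^2\}\ge200m,\qquad M=\left\lceil\frac{3Nm^2}{2B'}\right\rceil,\qquad\ell=\frac{\pi}{2M}.
\]
Then $\max\{3N/4,\,18m^3\}\le M\le1.51Nm^2/B'$. Given $\T_0$, the expected number of candidates within $3\ell/4$ of some boundary is at most $3Nm^2/(4M)\le B/2$. By (F3), all of them are selected except with probability $e^{-B/6}$.

Extend the positive examples, the negative examples and the candidates to infinite i.i.d.\ sequences. Keep initial segments with independent Poisson lengths of means $m/2$, $m/2$ and $N/2$. By (F3), these segments lie inside the original samples except with probability $3e^{-m/6}$.

For each class, split the range $[0,\pi/2]$ of absolute angles into $M$ consecutive cells of length $\ell$. For the candidates, let cell $k$ be the interval of length $\ell/2$ centered at $k\ell/2$, for $|k|<M$. The Poisson segments occupy all these cells independently. The occupation probabilities of a class cell and a candidate cell are, respectively,
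\[
p=1-e^{-m/(2M)}\ge\frac{0.49m}{M},\qquad
p'=1-e^{-N/(8M)}\ge\frac{0.114N}{M}\ge\frac{0.075B'}{m^2}.
\]
If positive cell $i$, negative cell $j$ and candidate cell $i-j$ are all occupied, then the candidate is within $3\ell/4$ of the bisector of the two examples.

Fix $x\in[1/B',\pi/20]$, and let $H$ be the largest odd integer not exceeding $8Mx/\pi$. As $Mx\ge9m$, we have $2.5Mx\le H\le0.4M$. Consider the triples $(i,j,i-j)$ with $|i-j|\le(H-1)/2$. Their candidate cells lie in $[-x,x]$, and there are $HM-(H^2-1)/4\ge0.9HM$ of them. Any two cells of a triple determine the third. Each class cell lies in at most $H$ triples, and each candidate cell lies in at most $M$. Therefore
\[
\mu\ge0.9HMp^2p',\qquad\bar\Delta\le\mu(1+2Hpp'+Mp^2).
\]
Using $HMp^2p'\ge0.045xB'$ and $Hp'\ge0.285xN\ge300xB'$, we obtain
\[
\frac{\bar\Delta}{\mu^2}
\le\frac1{0.9}\left(\frac1{HMp^2p'}+\frac2{Mp}+\frac1{Hp'}\right)
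\le\frac{25}{xB'}+\frac{4.6}m
\le\max\left\{\frac{75}{xB'},\frac7m\right\}.
\]
Janson's inequality and the earlier failure probabilities give $\Prob(Y>x)\le e^{-xB'/75}+5e^{-m/7}$. At $x=\pi/20$ this is at most $6e^{-m/7}$. Hence $\Prob(Y>x)\le e^{-xB'/75}+6e^{-m/7}$ for all $x\ge1/B'$. Integrating against $2x\,dx$ on $[0,\pi/2]$,
\[
\E[Y^2]\le\frac{1+2\cdot75^2}{B'^2}+15e^{-m/7}\le\frac{125^2}{B'^2},
\]
where we used $B'^2e^{-m/7}\le4m^4e^{-m/7}\le251$ for $m\ge100$. The comparison with margin sampling follows from $(125/200)^2<0.89/2$.
\end{proof}

\begin{proof}[Proof of (b)]
Condition on $\T_0$. Almost surely, the $m^2$ boundaries are distinct. Given its distance to the nearest boundary, a candidate for which that distance is less than half the smallest gap is equally likely to be next to each boundary. As $N\to\infty$, the $B$ smallest distances tend to zero in probability. So the batch converges in distribution to $B$ independent uniform draws from the $b_{ij}$.

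Now average over $\T_0$, and let $Y_\infty$ be the smallest absolute value of these draws. Each boundary has $\Prob(|b_{ij}|\le x)\le8x/\pi$. A union bound over the draws or over the boundaries gives $\Prob(Y_\infty\le x)\le x/x_0$, where $x_0=\pi/(8\min\{B,m^2\})$. As $Y$ is bounded,
\[
\lim_{N\to\infty}\E[Y^2]=\E[Y_\infty^2]\ge\int_0^{x_0}2x\left(1-\frac x{x_0}\right)dx=\frac{\pi^2}{192\min\{B,m^2\}^2}.
\]
Similarly, $\E[\Theta^*(S_{\mg})]\to\E[b^2]\le\pi^2/(8m^2)$. This is strictly smaller when $B\le m/5$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $b_1,\dots,b_K$ be the bootstrapped boundaries. By the bounded differences inequality, a bootstrap sample has at least $m/4$ distinct examples from each class except with probability $2e^{-cm}$. Since $|b_k|\le\pi/4$, it follows that $\Prob(|b_k|>x)\le Ce^{-cmx}$ for all $x>0$. Also, $Y$ is at most $\max_k|b_k|$ plus the distance from $b_1$ to its nearest candidate. Thus
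\[
\E[Y^4]\le C(\log K)^4/m^4.
\]
This proves the claim for bounded $K$, so assume that $K$ is large. By Cauchy--Schwarz, it also shows that an event of probability at most $CK^{-c}$ contributes at most $C/(m\log K)^2$ to $\E[Y^2]$. We discard three such events.

First, let $\tau=\pi B/(4KN)\le1/(Km)$, and condition on the boundaries. By (F3), all candidates within $\tau$ of a boundary are selected except with probability $e^{-B/6}$. The boundary nearest to $0$ has such a candidate except with probability $e^{-B/(2K)}$. We may therefore assume $Y\le\min_k|b_k|+\tau$.

Second, let $L=\lfloor(\log K)/8\rfloor\le m/8$, and rank each class by absolute angle. For $i\le L$, the smallest rank in a bootstrap sample of one class equals $i$ with probability at least $(1-i/m)^{m-1}\ge e^{-2i}$. So each pair of ranks in $[L]^2$ defines a given model with probability at least $e^{-4L}\ge K^{-1/2}$. Except with probability $L^2e^{-\sqrt K}$, all these pairs occur among the $K$ models.

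Third, sort all $2m$ absolute angles together. The pattern of classes is uniformly random and independent of the sorted values. Group the first $2\lfloor L/2\rfloor$ positions into consecutive pairs. Given the classes in the earlier positions, a pair contains both classes with probability at least $(m-L)/(2m)\ge1/4$. By (F3), the number $J$ of such mixed pairs is at least $cL$ except with probability $Ce^{-cL}$.

Given the pattern, the smallest spacing within a mixed pair exceeds $x$ with probability $(1-2Jx/\pi)_+^{2m}$, so its second moment is at most $C/(Jm)^2$. Outside the discarded events, every mixed pair defines one of the $K$ boundaries, whose absolute value is half the spacing of that pair. Hence
\[
\E[Y^2]\le\frac{C}{(Lm)^2}+2\tau^2+\frac{C}{(m\log K)^2}\le\frac{C}{(m\log K)^2}.\qedhere
\]
\end{proof}

\end{document}
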